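# THE ISOTROPE DISCREPANCY OF PRODUCTS OF CANTOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a product of $k$ Cantor distributions with contraction ratios $r_1,\dots,r_k$, let $s$ be its Hausdorff dimension, and let

$$D_n=\sup_C|\mu_n(C)-\mu(C)|$$

be the discrepancy of an i.i.d. sample over the convex sets $C\subset\mathbb R^k$. Assume that the numbers $1/\log r_i$ are linearly independent over $\mathbb Q$. We prove that the central limit theorem and the law of the iterated logarithm hold uniformly over convex sets if $s<2$, however large $k$ is, and for every $s$ if $k\le3$. For $s\ge2$ we obtain $D_n=O(n^{-1/s+\varepsilon})$ almost surely and in the mean. Neither the threshold $2$ nor the exponent $1/s$ can be improved in terms of $s$ alone. The arithmetic assumption cannot be dropped: for every $\varepsilon>0$, some product of identical Cantor distributions has $s<\varepsilon$ and, almost surely, $D_n\ge n^{-\varepsilon}$ for all large $n$.

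*MSC 2020 subject classifications.* Primary 60F15, 60F17; Secondary 28A80, 52A22.

*Key words and phrases.* Isotrope discrepancy, Cantor distribution, resonance, bracketing entropy, law of the iterated logarithm, convex position.

**1. Introduction and main results.** Let $X_1,X_2,\dots$ be independent random points of $\mathbb R^k$, $k\ge2$, with common distribution $\mu$, and let $\mu_n$ be the empirical distribution of the first $n$. Write $\mathscr C_k$ for the class of convex Borel sets. The isotrope discrepancy is

$$D_n=\sup_{C\in\mathscr C_k}|\mu_n(C)-\mu(C)|.$$

A related quantity is $V_n$, the largest size of a subset of $\{X_1,\dots,X_n\}$ in convex position.

For the uniform distribution on the square, Philipp (1973) proved the law of the iterated logarithm

$$\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}D_n=\frac12\qquad\text{a.s.},\tag{1}$$

and Bolthausen (1978) showed that $\mathscr C_2$ is a Donsker class. For the uniform distribution on $[0,1]^k$, $k\ge4$, Stute (1977) found the order $n^{-2/(k+1)}$ up to logarithms, which excludes (1). Dudley (1982) showed that (1) also fails for $k=3$. Bounds without logarithms for $k\ge4$ are in Kur, Dagan and Rakhlin (2019) and Han (2021).

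Stute's paper also covers singular distributions. It shows that $D_n=O((\log n/n)^{1/k})$ a.s. for every product of $k\ge3$ nonatomic distributions. We ask what happens for the most familiar singular marginals. *How fast does $D_n$ tend to zero when the coordinates are independent and have Cantor distributions, and can (1) then hold in high dimension?* We know of no earlier improvement of the exponent $1/k$ for these distributions. Approximating convex sets in the Hausdorff metric, as in Dudley (1974) and Bronshtein (1976), gives bounds that get worse as the marginals get thinner, because narrow slabs parallel to a coordinate hyperplane then carry much mass.

Take $N\ge2$ pairwise disjoint intervals $[t_j,t_j+r]\subset[0,1]$ of length $r>0$. The corresponding *Cantor distribution* is the law of $\sum_{m\ge0}r^m\xi_m$, where the $\xi_m$ are independent and uniform on $\{t_1,\dots,t_N\}$. Its ratio is $r$ and its dimension is $\log N/\log(1/r)\in(0,1)$. From now on $\mu=\nu_1\otimes\dots\otimes\nu_k$, where $\nu_i$ is a Cantor distribution of ratio $r_i$ and dimension $\alpha_i$. Put

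$$s=\alpha_1+\dots+\alpha_k,\qquad \alpha=\max_i\alpha_i .$$

Then $s$ is the Hausdorff dimension of $\mu$. Our upper bounds assume the nonresonance condition

$$1/\log r_1,\ \dots,\ 1/\log r_k\quad\text{are linearly independent over }\mathbb Q.\tag{2}$$

This holds for almost every choice of ratios. If each marginal is built from two intervals, it says that the $\alpha_i$ are rationally independent.

THEOREM 1.1. *Suppose that* (2) *holds, and let $\varepsilon>0$.*

(a) *If $s<2$, then $\mathscr C_k$ is a $\mu$-Donsker class and* (1) *holds.*

(b) *If $s\ge2$, then $D_n=O(n^{-1/s+\varepsilon})$ almost surely and in the mean.*

(c) *If $s\le1$, then $V_n=O(n^{\varepsilon})$ almost surely.*

Thus the Hausdorff dimension takes the place of $k$ in Stute's exponent $1/k$. For example, take two-interval marginals with $\alpha_i=2^{-i}p_i^{-1/2}$, where $p_i$ is the $i$th prime. This gives one infinite sequence of independent, continuously distributed coordinates for which (1) holds in every dimension. Part (c) may be compared with De Carufel et al. (2019), who constructed finite Cartesian products whose subsets in convex position have polylogarithmic size.

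When $s>(k+2)/3$, the following bound is better.

THEOREM 1.2. *Suppose that* (2) *holds, and let $\varepsilon>0$.*

(a) *If $k\le3$, then $\mathscr C_k$ is a $\mu$-Donsker class and* (1) *holds, whatever the value of $s$.*

(b) *If $k\ge4$ and $s\ge2$, then $D_n=O(n^{-4/(s+k+2)+\varepsilon})$ almost surely and in the mean.*

So in $\mathbb R^3$, where (1) fails for the uniform distribution, it holds for every nonresonant Cantor product, including those of dimension arbitrarily close to $3$. The next theorem gives lower bounds and does not use (2).

THEOREM 1.3. *If $s>1$, then almost surely*

$$\liminf_{n\to\infty}n^{-(s-1)/(s+\alpha)}V_n>0,\qquad \liminf_{n\to\infty}n^{(1+\alpha)/(s+\alpha)}D_n>0 .$$

*In particular,* (1) *and the Donsker property fail if $s>2+\alpha$.*

Under (2), therefore, $V_n$ grows more slowly than every power of $n$ if and only if $s\le1$. Moreover, any given $s$ is the sum of arbitrarily small, rationally independent positive numbers $\alpha_i$. Since $(1+\alpha)/(s+\alpha)\to1/s$ as $\alpha\to0$, the threshold $2$ and the exponent $1/s$ in Theorem 1.1 are the best possible in terms of $s$ alone. At the other extreme, as all $\alpha_i\to1$, the exponents for $D_n$ in Theorems 1.2(b) and 1.3 both tend to $2/(k+1)$.

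Without an arithmetic assumption, small dimension guarantees no positive exponent that is independent of $k$.

THEOREM 1.4. *For every $\varepsilon>0$ there are $k$ and a Cantor distribution $\nu$ such that $\mu=\nu^{\otimes k}$ has dimension $s<\varepsilon$ and, almost surely, $D_n\ge n^{-\varepsilon}$ for all large $n$.*

For $\varepsilon<2$, an arbitrarily small change of the $k$ ratios in this example restores (1), by Theorem 1.1.

The role of arithmetic for sums of Cantor sets is well known; see Peres and Shmerkin (2009). We use (2) only through a theorem of Shmerkin (2019), which controls hyperplanes. The main step in Section 2 passes from hyperplanes to all convex surfaces, uniformly, by rescaling each coordinate separately.

REMARK. Theorems 1.1 and 1.2 remain true for a distribution with bounded density with respect to $\mu$, since the sizes of the brackets below grow by at most a constant factor. We do not determine the exact exponent for an individual $\mu$ with $k\ge4$ and $s>2$. We also do not decide (1) when $k\ge4$ and $2\le s\le2+\alpha$.

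**2. Proof of Theorem 1.1.** Let $F\subset[0,1]^k$ be the support of $\mu$. The letters $c,c',c_1,\dots$ denote positive constants. They may depend on $\mu$ and on fixed parameters, but not on the scale or the convex set under consideration.

An *$\varepsilon$-bracket* is a pair of Borel sets $U^-\subset U^+\subset F$ with $\mu(U^+\setminus U^-)\le\varepsilon$. It contains a set $C$ if $U^-\subset C\cap F\subset U^+$. Let $H(\varepsilon,\mathscr G)$ be the logarithm of the least number of $\varepsilon$-brackets needed to contain all members of a class $\mathscr G$.

Let $\mathscr K$ be the class of compact convex subsets of $[0,1]^k$. It is compact in the Hausdorff metric, with $\emptyset$ as an isolated point. We have $H(\varepsilon,\mathscr C_k)=H(\varepsilon,\mathscr K)$. Indeed, the polytopes in $C\cap[0,1]^k$ form a directed family that exhausts this set. Among finitely many brackets covering $\mathscr K$, one contains a cofinal subfamily, and hence contains $C$.

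LEMMA 2.1. *Suppose that $H(\varepsilon,\mathscr K)=O(\varepsilon^{-\rho})$ for some $\rho>0$.*

(i) *If $\rho<1$, then $\mathscr C_k$ is a Donsker class and* (1) *holds.*

(ii) *If $\rho>1$, then $D_n=O(n^{-1/(1+\rho)})$ almost surely and in the mean.*

(iii) *$V_n=O(n^{\rho/(1+\rho)})$ almost surely.*

PROOF. Approximate convex sets from inside by compact convex sets, and these from outside by polytopes with rational vertices. This shows that $D_n$ is a supremum over a countable class.

In (i), the Donsker property is the bracketing central limit theorem of Dudley (1978). By Kuelbs and Dudley (1980), the upper limit in (1) is then $\sup_C[\mu(C)(1-\mu(C))]^{1/2}$. This equals $1/2$ because some half-space has mass $1/2$.

The bound on the mean in (ii) is Theorem 2.3 of Han (2021); see also Lemma 1 of Kur, Dagan and Rakhlin (2019). The almost sure bound follows from the bounded differences inequality $\mathbb P(D_n\ge\mathbb ED_n+t)\le e^{-2nt^2}$.

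For (iii), fix a minimal family of $\varepsilon$-brackets, and let $Z$ be the largest number of sample points in one of the sets $U^+\setminus U^-$. Every subset of a set in convex position is cut out by its own convex hull. Two subsets whose hulls share a bracket agree outside $U^+\setminus U^-$. Hence $2^{V_n}\le e^{H(\varepsilon,\mathscr K)}2^Z$. The exponential Markov inequality gives

$$\mathbb P(Z\ge t)\le\exp\big(H(\varepsilon,\mathscr K)+2n\varepsilon-t\big).$$

Take $\varepsilon=n^{-1/(1+\rho)}$ and $t=cn^{\rho/(1+\rho)}$ with $c$ large, and apply the Borel–Cantelli lemma. □

For $q>1$, the $L^q$ dimension of a distribution $\eta$ on $\mathbb R$ is

$$\dim_q\eta=\liminf_{m\to\infty}\frac{\log_2\sum_I\eta(I)^q}{(1-q)m},$$

where $I$ runs over the dyadic intervals of length $2^{-m}$. For a Cantor distribution, rescaled by any nonzero factor, it equals the dimension defined in Section 1. We use the following theorem of Shmerkin (2019, Section 7) on convolutions of several self-similar measures. *If $\eta_1,\dots,\eta_l$ are rescaled Cantor distributions whose ratios satisfy* (2), *then*

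$$\dim_q(\eta_1*\dots*\eta_l)=\min\Big(1,\sum_i\dim_q\eta_i\Big)\qquad\text{for all }q>1.$$

For $J\subset\{1,\dots,k\}$ put $s_J=\sum_{i\in J}\alpha_i$. For $a\in\mathbb R^k$ put $J(a)=\{i:a_i\ne0\}$. Condition (2) is assumed until the end of Section 3. The next two lemmas also hold for $k=1$.

LEMMA 2.2. *For each fixed $a\neq0$ and $\varepsilon>0$,*

$$\sup_t\mu\{x:|\langle a,x\rangle-t|\le\delta\}=O\big(\delta^{\min(1,s_{J(a)})-\varepsilon}\big)\qquad(\delta\to0).$$

PROOF. By Shmerkin's theorem, the law $\eta$ of $\langle a,X_1\rangle$ has $L^q$ dimension $\min(1,s_{J(a)})$. Use $\max_I\eta(I)\le(\sum_I\eta(I)^q)^{1/q}$ with $q$ large. □

The *basic intervals* of order $m\ge0$ for $\nu_i$ are the intervals of length $r_i^m$ at stage $m$ of its construction. Each has mass $r_i^{m\alpha_i}$, and their mutual distances are at least $cr_i^m$. A *box* is a product of basic intervals, whose orders may differ. Its intersection with $F$ is both open and closed in $F$.

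Let $T_B$ be the coordinatewise increasing affine map of $[0,1]^k$ onto the box $B$. It maps boxes to boxes, and

$$T_BF=B\cap F,\qquad \mu(T_BA)=\mu(B)\mu(A)\quad\text{for Borel sets }A\subset[0,1]^k.\tag{3}$$

For $0<\gamma<1$, the *cost* of a family $\mathscr B$ of boxes is $\sum_{B\in\mathscr B}\mu(B)^\gamma$. Let $\Lambda_\gamma(A)$ be the infimum of the costs of countable covers of $A\cap F$ by boxes. This is an outer measure.

LEMMA 2.3. *If $\max(0,1-1/s)<\gamma<1$, then $\Lambda_\gamma(\partial C)=0$ for every closed convex set $C$.*

PROOF. *Hyperplanes.* Consider a hyperplane with normal $a$, and put $J=J(a)$. Use the boxes whose $i$th side has length in $(r_i\delta,\delta]$ for $i\in J$ and equals $[0,1]$ for $i\notin J$. Each has mass of order $\delta^{s_J}$. By Lemma 2.2, those that meet the hyperplane have cost

$$O\big(\delta^{\min(1,s_J)-(1-\gamma)s_J-\varepsilon}\big).$$

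The exponent is positive for small $\varepsilon$. So every hyperplane is $\Lambda_\gamma$-null.

*Slabs.* The part of $F$ in a given hyperplane is compact, so it has a finite cover of cost at most $1/2$. The uncovered part of $F$ is compact and lies at positive distance from the hyperplane. The parameters $(a,t)$ with $|a|=1$ and $|t|\le\sqrt k$ form a compact set. Hence there is one $\eta>0$ such that, for all these parameters,

$$F\cap\{x:|\langle a,x\rangle-t|\le\eta\}\quad\text{has a finite cover of cost at most }1/2.\tag{4}$$

*Flat sets.* Call a set $A$ flat if, for some $a\ne0$,

$$|\langle a,x-y\rangle|\le\frac\eta k\sum_i|a_i|\,|x_i-y_i|\qquad\text{for all }x,y\in A.\tag{5}$$

This property passes to subsets. It is preserved by translations and by invertible diagonal maps, however unequal their entries. A flat subset of the unit cube lies in one of the slabs in (4). By (3), if $A$ is flat and $B$ is any box, then $A\cap B\cap F$ has a cover by boxes of cost at most $\mu(B)^\gamma/2$. Repeating this $m$ times gives $\Lambda_\gamma(A)\le2^{-m}$. So flat sets are null.

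*Convex surfaces.* For $a\in\mathbb Q^k\setminus\{0\}$, let $A_a$ be the set of points of $\partial C$ that have an outer normal vector $u$ with

$$|u_i-a_i|\le(\eta/k)|a_i|\qquad\text{for all }i.$$

These countably many sets cover $\partial C$, since we may take $a_i=0$ whenever $u_i=0$. Let $x,y\in A_a$, and let $u$ be such a normal at $x$. From $\langle u,y-x\rangle\le0$ we get

$$\langle a,y-x\rangle\le\langle a-u,y-x\rangle\le\frac\eta k\sum_i|a_i|\,|x_i-y_i|.$$

Exchanging $x$ and $y$ gives (5). Thus each $A_a$ is flat, and $\partial C$ is null. □

The next lemma turns one covering step into an entropy bound. Iterating an efficient cover of a self-similar set is a familiar device in dimension theory; compare Falconer (1989).

LEMMA 2.4. *Let $0<\gamma<1$ and $\rho\ge\gamma$. Let $\mathscr L$ be a finite list of finite families of boxes, each of cost at most $1/2$. Let $\mathscr G$ be a class with $H(\varepsilon,\mathscr G)\le c\varepsilon^{-\rho}$ for $0<\varepsilon\le1$. Suppose that for every $C\in\mathscr K$ there is $\mathscr B\in\mathscr L$ with*

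$$(C\cap F)\setminus\textstyle\bigcup\mathscr B\in\mathscr G.\tag{6}$$

*Then $H(\varepsilon,\mathscr K)=O(\varepsilon^{-\rho/(1-\gamma)})$.*

PROOF. Fix $0<p<1$. For $C\in\mathscr K$ we build a tree of boxes with root $[0,1]^k$. A node $B$ is *terminal* if $\mu(B)\le p$, and *internal* otherwise. At an internal node, apply (6) to $T_B^{-1}(C\cap B)$. This gives a family $\mathscr B_B\in\mathscr L$ and a set $G_B\in\mathscr G$. The children of $B$ are the images under $T_B$ of the members of $\mathscr B_B$.

The cost at least halves from one generation to the next. Thus the tree is finite and

$$\sum_{\text{all nodes}}\mu(B)^\gamma\le2.\tag{7}$$

In particular, there are at most $2p^{-\gamma}$ internal nodes, and the terminal nodes have total mass at most $2p^{1-\gamma}$. By construction,

$$C\cap F=\bigcup_{B\text{ internal}}T_BG_B\ \cup\bigcup_{B\text{ terminal}}(C\cap B\cap F).$$

For each internal node choose a bracket containing $G_B$ from a fixed minimal family of $(p/\mu(B))$-brackets. Map these brackets by $T_B$ and take the unions of their lower sets and of their upper sets. Add $B\cap F$ to the upper set for each terminal node $B$. The result is a $4p^{1-\gamma}$-bracket containing $C$.

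The tree is determined by the labels $\mathscr B_B$ in breadth-first order. So there are at most $(|\mathscr L|+1)^{2p^{-\gamma}}$ trees. For a given tree, the logarithm of the number of choices of brackets is at most

$$c\sum_B(\mu(B)/p)^\rho\le2cp^{-\rho},$$

by (7). Hence $H(4p^{1-\gamma},\mathscr K)=O(p^{-\rho})$. □

PROOF OF THEOREM 1.1. Take $\gamma$ as in Lemma 2.3, and let $C\in\mathscr K$ be nonempty. The compact set $\partial C\cap F$ has a finite cover $\mathscr B$ of cost at most $1/2$. The set $F'=F\setminus\bigcup\mathscr B$ lies at positive distance from $\partial C$.

If $C'\in\mathscr K$ is at Hausdorff distance less than $t$ from $C$, then $C\triangle C'$ lies within distance $t$ of $\partial C$. This is clear for $C'\setminus C$. For a point of $C\setminus C'$ it follows by separating that point from $C'$ with a hyperplane. Thus $C'\cap F'=C\cap F'$ for all $C'$ near $C$.

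By compactness of $\mathscr K$, condition (6) holds with a finite list $\mathscr L$ and a finite class $\mathscr G$. Lemma 2.4 with $\rho=\gamma$ gives $H(\varepsilon,\mathscr K)=O(\varepsilon^{-\gamma/(1-\gamma)})$. Letting $\gamma$ decrease, we obtain

$$H(\varepsilon,\mathscr K)=O(\varepsilon^{-\rho})\qquad\text{for every }\rho>\max(0,s-1).\tag{8}$$

All three assertions now follow from Lemma 2.1. □

**3. Proof of Theorem 1.2.** By Theorem 1.1 we may assume $s\ge2$. Call a vector $u$ *regular* if $s_{J(u)}>1$. The regular vectors form an open set. We use boxes only to deal with irregular normals, and treat the rest of the boundary by approximating convex functions.

Put $d=k-1$. Let $\Gamma$ be a closed spherical cap of angular radius $\theta\le\pi/4$ that consists of regular unit vectors. Choose orthonormal coordinates $(y,z)\in\mathbb R^d\times\mathbb R$ in which its centre is $(0,-1)$. Let $\mathscr E(\Gamma)$ be the class of sets $\{z\ge g(y)\}$, where $g$ is convex on $\mathbb R^d$ with Lipschitz constant at most $\tan\theta\le1$. All outer unit normals of these sets lie in $\Gamma$. We write $A^w$ for the closed $w$-neighbourhood of a set $A$.

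LEMMA 3.1. *For $0<\varepsilon<1$ there is $c$ such that $\mu((\partial E)^w)\le cw^{1-\varepsilon}$ for all $E\in\mathscr E(\Gamma)$ and $w>0$.*

PROOF. We work in the original coordinates. Let $\mathscr D$ be the compact set of diagonal matrices with $i$th entry in $[r_i,1]$, and let $\mu_D$ be the image of $\mu$ under $D\in\mathscr D$.

For $(u,D)\in\Gamma\times\mathscr D$, apply Lemma 2.2 to $Du$. It gives $\delta\le\min_ir_i$ such that

$$\sup_t\mu_D\{x:|\langle u,x\rangle-t|\le5k\delta\}\le\delta^{1-\varepsilon}.$$

With $4k$ in place of $5k$, the same $\delta$ works in a neighbourhood of $(u,D)$. By compactness, this weaker inequality always holds with $\delta$ taken from a finite set $\Delta$. Put $\eta=\min\Delta$.

Let $\mathscr S$ be the class of sets $S$ for which some $u\in\Gamma$ satisfies $|\langle u,x-x'\rangle|\le\eta|x-x'|$ for all $x,x'\in S$. This class is invariant under translations and dilations. Define

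$$M(w)=\sup\{\mu_D(S^w):D\in\mathscr D,\ S\in\mathscr S\}.$$

Fix $D$, a set $S\in\mathscr S$ with its vector $u$, the corresponding $\delta\in\Delta$, and $w\le\eta$. Divide the support of $\mu_D$ into the pieces $DB$, where $B$ is a box and the $i$th side of $DB$ has length in $(r_i\delta,\delta]$.

For $x,x'\in S^w\cap[0,1]^k$ we have $|\langle u,x-x'\rangle|\le(3+\sqrt k)\eta$. The pieces that meet $S^w$ therefore lie in a slab with normal $u$ and half-width $(3+2\sqrt k)\delta\le4k\delta$. Their total mass is at most $\delta^{1-\varepsilon}$. On each piece, the conditional distribution is a translate of some $\mu_{D'}$, $D'\in\mathscr D$, dilated by $\delta$. Hence

$$M(w)\le\max_{\delta\in\Delta}\delta^{1-\varepsilon}M(w/\delta)\qquad(w\le\eta).$$

The bound $M(w)\le(w/\eta)^{1-\varepsilon}$ is trivial for $w>\eta$. Since every $\delta\in\Delta$ is less than $1/2$, it follows for all $w$ by induction.

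Finally, take a finite $\eta$-net of $\Gamma$. For $u$ in the net, the points of $\partial E$ with a unit normal within $\eta$ of $u$ form a member of $\mathscr S$, as in the last step of Lemma 2.3. These sets cover $\partial E$. □

The next lemma shows that a convex function is cheaper to approximate on a small set. The idea of balancing a convex set against its polar comes from the area-sensitive polytope approximation of Arya, da Fonseca and Mount (2012).

LEMMA 3.2. *Let $g$ be convex and $1$-Lipschitz on $\mathbb R^d$ with $|g(0)|\le2R$. Let $A\subset\{|y|\le R\}$ be nonempty, let $0<w<1/2$, and let $\lambda$ be the volume of $A^{\sqrt w}$. There are at most $c(\lambda w^{-d})^{1/2}\log(1/w)$ affine functions $\ell_j$, with coefficients bounded by $c$, such that*

$$\hat g(y)=\max_j\ell_j(y)-|y|^2$$

*satisfies $\hat g\le g$ everywhere and $\hat g\ge g-cw$ on $A$. Here $c$ depends only on $d$ and $R$.*

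PROOF. Put $f(y)=g(y)+|y|^2$, and let $\ell_p$ be the greatest affine minorant of $f$ with slope $p$. Say that $p$ *serves* $y_0$ if $\ell_p(y_0)\ge f(y_0)-w$.

Fix $y_0\in A$ and a subgradient $p_0$ of $f$ at $y_0$. Set

$$v(x)=f(y_0+x)-f(y_0)-\langle p_0,x\rangle,\qquad S=\{v\le w\}.$$

Since $|x|^2\le v(x)\le2|x|+|x|^2$, the convex body $S$ lies between the balls of radii $w/3$ and $\sqrt w$ about $0$. Let $S^\circ$ be its polar and $\|\cdot\|_S$ its gauge. Two kinds of slopes serve $y_0$.

First let $p\in p_0+wS^\circ$. By convexity, $v(x)\ge w\|x\|_S$ outside $S$. So $\langle p-p_0,x\rangle\le w\|x\|_S\le v(x)+w$ for all $x$, and $p$ serves $y_0$.

Next let $p$ be a subgradient of $f$ at $y_0+x$, where $x\in S/2$. Then

$$f(y_0)-\ell_p(y_0)=\langle p-p_0,x\rangle-v(x)\le v(2x)-2v(x)\le w.$$

Now choose a random slope. With probability $1/2$ take it uniform in the ball of radius $2R+4$, which contains $p_0+wS^\circ$. Otherwise take the gradient of $f$ at a uniform point of $A^{\sqrt w}$. This slope serves $y_0$ with probability at least

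$$c'\big(w^d|S^\circ|+|S|/\lambda\big)\ge c'\big(w^d|S||S^\circ|/\lambda\big)^{1/2}\ge c''(w^d/\lambda)^{1/2},$$

where $|\cdot|$ denotes volume. The last step uses the inequality of Mahler (1939), by which the volume product of a symmetric convex body is bounded below in terms of $d$. We apply it to $S-S$, which contains $S$ and has volume at most $c|S|$.

Take a $w$-net of $A$ with $O(w^{-d})$ points. With positive probability, $c(\lambda w^{-d})^{1/2}\log(1/w)$ independent slopes serve every point of the net. The corresponding functions $\ell_p$ have bounded coefficients. They and $f$ have bounded Lipschitz constants on $\{|y|\le R\}$, so the estimate extends from the net to $A$. □

LEMMA 3.3. *$H(\varepsilon,\mathscr E(\Gamma))=O(\varepsilon^{-\rho})$ for every $\rho>(s+k-2)/4$.*

PROOF. Put $R=\sqrt k$, and let $E=\{z\ge g(y)\}\in\mathscr E(\Gamma)$. We may assume $|g(0)|\le2R$, since otherwise $E\cap F$ is $\emptyset$ or $F$. Fix a small $\tau>0$, let $0<w<1/4$, and put $\delta=\sqrt w$.

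Apply Lemma 3.2 to the whole ball $\{|y|\le R\}$, with $\delta$ in place of $w$. This takes $O(w^{-d/4}\log(1/w))$ affine functions and gives an error of at most $c_1\delta$. Then apply it, with parameter $w$, to

$$A=\{y:\ (y,z)\in F\text{ for some }z\text{ with }|z-g(y)|\le(c_1+1)\delta\},$$

unless this set is empty.

To estimate $\lambda$, consider the boxes with sides in $(r_i\delta,\delta]$. Each has mass at least $c\delta^s$. By Lemma 3.1, $O(\delta^{1-s-\tau})$ of them meet $(\partial E)^{(c_1+1)\delta}$. Their projections cover $A$, so $\lambda=O(\delta^{d+1-s-\tau})$. Since $s>1$, the two applications together use

$$O\big(w^{-(s+k-2+\tau)/4}\log(1/w)\big)$$

affine functions.

Round their coefficients to a grid of mesh $cw$, in such a way that each function decreases by between $0$ and $w$ on the ball. Form $\hat g$ from all the rounded functions. Then

$$g-(c_1+1)\delta\le\hat g\le g\ \text{ on the ball},\qquad \hat g\ge g-c_2w\ \text{ on }A.$$

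The logarithm of the number of possible $\hat g$ is $O(w^{-(s+k-2+\tau)/4}\log^2(1/w))$.

If $(y,z)\in F$ and $\hat g(y)\le z<g(y)$, then $y\in A$, and so $g(y)-\hat g(y)\le c_2w$. Consequently

$$F\cap\{z\ge\hat g(y)+c_2w\}\subset E\cap F\subset F\cap\{z\ge\hat g(y)\},$$

and the two outer sets differ only at points with $|z-g(y)|\le c_2w$. By Lemma 3.1 they form a bracket of size $O(w^{1-\tau})$. As $\tau$ is arbitrary, the lemma follows. □

PROOF OF THEOREM 1.2. Fix $\rho>(s+k-2)/4$ and $0<\gamma<\min(1,\rho)$. Let $C\in\mathscr K$ be nonempty, with support function $h_C$.

For each nonempty $J$ with $s_J\le1$, let $C_J$ be the cylinder over the projection of $C$ to $\mathbb R^J$. Lemma 2.3, applied in $\mathbb R^J$, gives $\Lambda_\gamma(\partial C_J)=0$. Choose a finite family $\mathscr B$ of cost at most $1/2$ that covers $F\cap\bigcup_J\partial C_J$, and put

$$F'=F\setminus\textstyle\bigcup\mathscr B,\qquad F''=F'\cap\bigcap_JC_J .$$

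Both $F''$ and $F'\setminus F''$ are compact. The second is disjoint from $C$, and hence from every $C'$ near $C$. The first lies in the interior of each $C_J$. Thus $\langle u,x\rangle<h_C(u)$ for all $x\in F''$ and all irregular unit vectors $u$. By compactness, there is an open neighbourhood $O$ of the irregular unit vectors such that $\langle u,x\rangle<h_{C'}(u)$ for $x\in F''$, $u\in O$ and $C'$ near $C$.

Cover the unit vectors outside $O$ by finitely many caps $\Gamma_1,\dots,\Gamma_l$ of the kind considered above. For $C'$ near $C$,

$$C'\cap F'=F''\cap E_1\cap\dots\cap E_l,\qquad E_j=\bigcap_{u\in\Gamma_j}\{x:\langle u,x\rangle\le h_{C'}(u)\}\in\mathscr E(\Gamma_j).$$

Intersecting brackets from Lemma 3.3 shows that these sets $C'\cap F'$ form a class of entropy $O(\varepsilon^{-\rho})$.

Finitely many such neighbourhoods cover $\mathscr K\setminus\{\emptyset\}$, so Lemma 2.4 applies. Since $\gamma$ may be arbitrarily small,

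$$H(\varepsilon,\mathscr K)=O(\varepsilon^{-\rho})\qquad\text{for every }\rho>(s+k-2)/4.\tag{9}$$

If $k\le3$, then $s<3$ and we may take $\rho<1$. If $k\ge4$ and $s\ge2$, then $(s+k-2)/4\ge1$. Lemma 2.1 gives both assertions. □

**4. Proof of Theorem 1.3.** Removing the vertices of a polytope leaves a convex set of the same $\mu$-measure. Therefore

$$D_n\ge V_n/(2n),\tag{10}$$

an observation that goes back to Zaremba (1970). Stute (1977) found points in convex position in disjoint spherical caps. We replace the sphere by a surface that bends only in the gaps of the marginals. We then tilt it at random, following the second-moment argument of Kaufman (1968) for projections.

LEMMA 4.1. *Let $Y$ be a random vector in $\mathbb R^k$. For each coordinate take at most $m$ closed subintervals of $[0,1]$ at mutual distances at least $\tau\in(0,1]$, and put $w=\tau/(2m)$. Suppose that $M$ of the products $Q$ of these intervals satisfy*

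$$\mathbb P(Y\in Q)\ge p>0,\qquad \mathbb E\min\big(1,\,w/|Y'-Y''|\big)\le1/K,$$

*where $Y',Y''$ are independent and have the law of $Y$ given $Y\in Q$. If $np\ge K$, then with probability at least $1-c'/(MKw)$, a sample of $n$ independent copies of $Y$ contains at least $cMKw$ points in convex position. The constants depend only on $k$.*

PROOF. Let $G_i$ be the set of midpoints of the gaps between consecutive intervals in coordinate $i$. For $v\in[0,1]^k$ put

$$\varphi(x)=\langle v,x\rangle+\frac1m\sum_{i=1}^k\sum_{t\in G_i}(x_i-t)_+ .$$

On the unit cube, $0\le\varphi\le2k$. On each product $Q$, the function $\varphi$ agrees with an affine function $\ell_Q$. On every other product $\varphi\ge\ell_Q+w$, because some coordinate lies at least $\tau/2$ beyond a midpoint. Define

$$S_{Q,j}=\{x\in Q:\ jw\le\varphi(x)<(j+1)w\},\qquad0\le j\le2k/w .$$

If $x\in S_{Q,j}$ and $x'\in S_{Q',j}$ with $Q'\ne Q$, then $\ell_Q(x')<jw\le\ell_Q(x)$. So for fixed $j$, points taken from different sets $S_{Q,j}$ are in convex position.

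Let $v$ be uniform on $[0,1]^k$. For fixed $x,x'$, the probability that $|\varphi(x)-\varphi(x')|\le w$ is at most $2\sqrt k\min(1,w/|x-x'|)$. For one of the $M$ given products put $q_j=\mathbb P(Y\in S_{Q,j}\mid Y\in Q)$. Then $\sum_jq_j=1$ and $\mathbb E_v\sum_jq_j^2\le2\sqrt k/K$. With $t=1/(4\sqrt k)$,

$$\mathbb E_v\sum_j\min(1,Kq_j)\ge\mathbb E_v\sum_j\big(tKq_j-t^2K^2q_j^2\big)\ge tK/2 .$$

The sample meets $S_{Q,j}$ with probability at least $1-e^{-Kq_j}\ge\frac12\min(1,Kq_j)$. Sum over $Q$, and average over $v$ and the at most $3k/w$ values of $j$. For some fixed $v$ and $j$, the number $Z$ of sets $S_{Q,j}$ met by the sample satisfies $\mathbb EZ\ge tMKw/(12k)$.

The events that two disjoint sets are met have nonpositive covariance, because $(1-a-b)^n\le(1-a)^n(1-b)^n$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\mathbb P(Z<\frac12\mathbb EZ)\le4/\mathbb EZ$. □

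PROOF OF THEOREM 1.3. Apply Lemma 4.1 to $Y=X_1$ and the basic intervals with lengths in $(r_i\delta,\delta]$. We may take

$$m\asymp\delta^{-\alpha},\qquad\tau\asymp\delta,\qquad w\asymp\delta^{1+\alpha},\qquad M\asymp\delta^{-s},\qquad p\asymp\delta^s .$$

A ball of radius $t$ has $\mu$-measure $O(t^s)$ and $s>1$, so $\mathbb E|X_1-X_2|^{-1}<\infty$. By (3), $\mathbb E|Y'-Y''|^{-1}\le c/\delta$. Thus we may take $K\asymp\delta/w\asymp\delta^{-\alpha}$.

Choose $\delta=cn^{-1/(s+\alpha)}$ with $c$ so large that $np\ge K$. Then

$$MKw\asymp\delta^{1-s}\asymp n^{(s-1)/(s+\alpha)}.$$

The exceptional probabilities are summable along $n=2^j$. Since $V_n$ is nondecreasing, the bound for $V_n$ follows. The bound for $D_n$ follows from (10). Finally, $(1+\alpha)/(s+\alpha)<1/2$ exactly when $s>2+\alpha$. □

**5. Proof of Theorem 1.4.** When all ratios are equal, the leading digits can contribute a constant to certain sums of coordinates. Stretching these sums brings later digits into view. We arrange for many blocks of digits to become visible at the same scale.

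We may assume $\varepsilon<1$. Fix an integer $h>3/\varepsilon$, and put

$$t=h^2,\qquad k=h^t,\qquad\kappa=k/h.$$

For a large integer $N$ let

$$b=N^{kh},\qquad \Delta=\{eN^i:\ 0\le e<N,\ 0\le i<\kappa\},$$

where $e$ and $i$ are integers. Then $N\le|\Delta|\le kN$ and $\max\Delta<N^\kappa$. Take $N$ so large that $kN^\kappa/(b-1)\le1/2$.

Index the coordinates by $u=0,\dots,k-1$. Let $W_u=\sum_{l\ge1}\xi_{u,l}b^{-l}$, where the digits $\xi_{u,l}$ are independent and uniform on $\Delta$. The law $\nu$ of $2W_u$ is a Cantor distribution of ratio $1/b$. The dimension of $\mu=\nu^{\otimes k}$ is $k\log|\Delta|/\log b$. This tends to $1/h$ as $N\to\infty$, so it is less than $\varepsilon$ for large $N$.

*Admissible digits.* For $0\le j\le t$, a *group of rank $j$* is a set of $h^j$ consecutive indices starting at a multiple of $h^j$. For $0\le j<t$, consider the digit vectors of the form

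$$\xi_u=e_uN^{\,u\bmod h^j},\qquad0\le e_u<N.$$

The sum over a group of rank $j$ is the integer whose base-$N$ digits are the $e_u$. Thus these sums are less than $N^{h^j}\le N^\kappa$, and together they determine the vector.

The sum over a group of rank $j+1$ takes at most $hN^{h^j}$ values. Let $\sigma_j$ be a most frequent value. Say that a vector of the above form has *type $j$* if its sum over every group of rank $j+1$ equals $\sigma_j$. Each of the $k/h^{j+1}$ such groups allows at least $N^{h^j(h-1)}/h$ choices. So there are at least $h^{-k}N^{k-\kappa}$ vectors of type $j$.

Fix an integer $L\ge1$. Call an array $(\xi_{u,l})_{l\le tL}$ *admissible* if its digit vector at place $l$ has type $j$ whenever $jL<l\le(j+1)L$. The number $M$ of admissible arrays satisfies

$$M\ge(h^{-k}N^{k-\kappa})^{tL},$$

and each has probability at least $p=(kN)^{-ktL}$.

*Change of coordinates.* Let $G$ be a group of rank $j$. On admissible arrays, the first $jL$ places contribute a constant $a_G$ to $\sum_{u\in G}W_u$, because $G$ is a union of groups of each smaller rank. Define

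$$Y_G=b^{jL}\Big(\sum_{u\in G}W_u-a_G\Big).$$

Retain the single group of rank $t$. Within each group of rank $j+1$, retain the first $h-1$ subgroups of rank $j$. Exactly $k$ groups are retained, and their sums determine all the $W_u$. Hence the vector $Y$ of the retained $Y_G$ is an invertible affine image of $2W$. This change of coordinates preserves convex position.

Suppose the array is admissible. For the group of rank $t$ we have $Y_G\in[0,1]$. For a group of rank $j<t$,

$$Y_G\in\sum_{l=1}^Lz_lb^{-l}+[0,b^{-L}/2],\qquad z_l=\sum_{u\in G}\xi_{u,jL+l}\in\{0,\dots,N^\kappa-1\}.$$

Thus each coordinate of $Y$ lies in one of at most $m=N^{\kappa L}$ subintervals of $[0,1]$, at mutual distances at least $\tau=b^{-L}/2$.

These intervals determine the $z_l$ for the retained groups. The values for the omitted groups then follow from the $\sigma_j$. Hence different admissible arrays place $Y$ in different products of intervals.

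*Conclusion.* Apply Lemma 4.1 with $K=1$ and $n=n_L=(kN)^{ktL}$. Here

$$Mw\ge\tfrac14\big(h^{-kt}N^{t(k-\kappa)-kh-\kappa}\big)^L=\tfrac14\,n_L^{\gamma_N},$$

where $\gamma_N$ does not depend on $L$ and

$$\lim_{N\to\infty}\gamma_N=\frac{t(k-\kappa)-kh-\kappa}{kt}=1-\frac2h-\frac1{h^3}>1-\varepsilon .$$

Fix $N$ so large that also $\gamma_N>1-\varepsilon$. The exceptional probabilities in Lemma 4.1 are summable in $L$. Since $n_{L+1}/n_L$ is constant and $V_n$ is nondecreasing, almost surely $V_n\ge cn^{\gamma_N}$ for all large $n$. By (10), $D_n\ge n^{-\varepsilon}$ for all large $n$. □
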